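\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Sharp Bounds on the Wealth Thrown Away by Time-Inconsistent Investors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds the largest share of wealth that an investor can lose
through lack of commitment in Merton's finite horizon model with a
non-increasing discount rate. The loss is measured with his initial
preferences. Let the discount factor satisfy
$\theta(T/2)^2\geq\beta\theta(T)$, and let relative risk aversion be at least
$R$. In every smooth equilibrium, the loss of a sophisticated investor is at
most an explicit constant which depends only on $\beta$ and $R$. The constant
is best possible, and it is less than one exactly when $R>1-\beta$. For a naive
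investor we find the exact worst case when utility and bequest are potential
with the same exponent. For general utilities in the class above, and suitable
markets and horizons, his loss comes arbitrarily close to his entire wealth,
for all $\beta<1$ and $R>0$. If $R>1$ and $\beta<(1-1/R)^R$, this can happen
even in the preference-free sense of Dybvig (1988).
\end{abstract}

\section{Introduction}

An investor whose discount rate falls with the length of the delay will not
want to carry out tomorrow the plan that he makes today. Since Strotz (1956)
and Pollak (1968), three responses to this conflict have been distinguished.
The pre-committed agent binds himself to his first plan. The naive agent plans
again at each instant, always expecting to be obeyed. The sophisticated agent
plays an equilibrium with his later selves.

Mar\'{\i}n-Solano and Navas (2010) computed the three solutions in the model of
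Merton (1971) for logarithmic, potential and exponential utility, by means of a
modified HJB (Hamilton-Jacobi-Bellman) equation. The sophisticated solution was
also studied by Ekeland and Pirvu (2008), and for more general utilities by
Mbodji (2026). These papers describe what each investor does. Here we ask what
it costs him: \emph{how large a share of his wealth can a naive or a
sophisticated investor throw away?} We want an answer which does not require
knowing the shape of his utility or of his discount function.

The closest results concern a single specification of preferences. Harris and
Laibson (2013) solved the model of instantaneous gratification, in which the
discount factor drops at once from $1$ to $\beta$ and is exponential
afterwards. For that model and constant relative risk aversion, Maxted (2025)
expressed the welfare cost of present bias as an equivalent consumption tax,
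for naive and sophisticated agents and in a rich class of environments. Worst
case bounds are known for a different problem, that of crossing a graph at
least cost. There the cost of a naive agent can exceed the optimum by an
exponentially large factor (Kleinberg and Oren (2014)), while for a
sophisticated agent the factor is at most $1/\beta$ (Kleinberg, Oren and
Raghavan (2016)). In related work, Groneck, Ludwig and Zimper (2024) compare the
savings of the two agents under isoelastic preferences, Zhang (2023) examines
their Pareto optimality through examples, and Chen and Zhou (2022) show that a
naive Markowitz investor is mean-variance inefficient.

Our main result is that the cost of instantaneous gratification to a
sophisticated investor with constant relative risk aversion $R$ is the exact
worst case over a much larger class. The class contains all utilities with
relative risk aversion at least $R$, all concave bequest functions satisfying
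standard conditions, all horizons, and all non-increasing discount rates with
$\theta(T/2)^2\geq\beta\theta(T)$. The result applies to every equilibrium
which is regular in the sense of Section 2. For instance, if $\beta=2/3$ and
$R=2$, the investor never loses more than $4\%$ of his wealth. The proof does
not solve for the equilibrium. It uses a particular feature of the equation of
Mar\'{\i}n-Solano and Navas (2010), which splits discounting into the
time-reversed rate $r(T-t)$ and a non-local term with a non-negative kernel.

For the naive investor, instantaneous gratification is again the worst case if
utility and bequest are potential with the same exponent. For general
utilities, however, no bound below $100\%$ holds uniformly over markets and
horizons, whatever the values of $\beta<1$ and $R$. When $R>1$ and
$\beta<(1-1/R)^R$, he may even follow a plan whose distributions at all dates
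could be bought with an arbitrarily small part of his wealth. This is the kind
of waste identified by Dybvig (1988). The two constants in our bounds are those
of Maxted (2025). The contribution of this paper is to determine when they are
extremal.

Section 2 introduces the model and two measures of the loss. In Section 3 we
derive an inequality from the modified HJB equation. Section 4 contains the
bounds and the examples, and Section 5 concludes.

\section{The Model}

The market has a constant risk-free rate $\mu_0>0$, and risky assets with
constant drift vector $\mu$ and positive definite covariance matrix $\Sigma$.
Let
\[
\kappa^2=(\mu-\mu_0{\bf 1})^\prime\Sigma^{-1}(\mu-\mu_0{\bf 1})\; ,\qquad
\kappa>0\; ,\qquad \nu=\kappa^2/2\; .
\]
All three investors hold the risky assets in the proportions
$\Sigma^{-1}(\mu-\mu_0{\bf 1})$. Hence one Brownian motion $z$ suffices, and
the budget equation is
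\begin{equation}\label{budget}
dW=(\mu_0W-c+\kappa\pi)\,dt+\pi\,dz\; ,
\end{equation}
where $\pi$ is the volatility of wealth in money units. The state price density
is $M_t=\exp(-(\mu_0+\nu)t-\kappa z_t)$. We will use that
\begin{equation}\label{g}
E[M_t^{1-p}]=e^{-g(p)t}\; ,\qquad g(p)=(1-p)(\mu_0+\nu p)\; .
\end{equation}

Consumption and wealth take values in $D=(0,\infty)$. In Section 3 and
Corollary \ref{CARA} we also allow $D=\mathbb{R}$, so as to include exponential
utility. The utility $u$ and the bequest function $F$ are strictly concave and
of class $C^1$, and their derivatives map $D$ onto $(0,\infty)$. The inverses
$I$ and $I_F$ of these derivatives are assumed to be locally Lipschitz and
bounded in absolute value by $C(y^N+y^{-N})$, for some $C$ and $N$. We write
$\tilde u(y)=\max_c\{u(c)-yc\}$, so that $\tilde u^\prime=-I$, and we define
$\tilde F$ likewise. We say that $u$ has \emph{relative risk aversion at least
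$R$} if $c^Ru^\prime(c)$ is non-increasing. Equivalently,
\begin{equation}\label{RRA}
y^{\eta}I(y)\ \hbox{ is non-decreasing, where }\ \eta=1/R\; .
\end{equation}

The discount factor is $\theta(s)=\exp(-\int_0^sr(\tau)d\tau)$, with $r$
continuous and non-increasing. Given $\beta\in(0,1)$, we limit the present bias
by the condition
\begin{equation}\label{bias}
\theta(T/2)^2\geq\beta\,\theta(T)\; .
\end{equation}
The ratio $\theta(T/2)^2/\theta(T)$ is at most one, and equals one only for
exponential discounting. Our examples use the factors
\begin{equation}\label{thetan}
\theta_n(s)=\beta+(1-\beta)e^{-ns}\; ,\qquad n>0\; .
\end{equation}
They have positive decreasing rates. They satisfy (\ref{bias}) for every $T$,
because $(\beta+(1-\beta)x)^2\geq\beta(\beta+(1-\beta)x^2)$ for $x\in[0,1]$.

A plan consists of an adapted consumption process $c$ and a bequest $W_T$. Its
price is $E[\int_0^TM_sc_s\,ds+M_TW_T]$, and its utility to the $0$-agent is
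\[
J=E\left[\int_0^T\theta(s)u(c_s)\,ds+\theta(T)F(W_T)\right]\; .
\]

\noindent {\bf Pre-commitment Solution:} Let $V^P(W)$ be the supremum of $J$
over plans of price at most $W$ (see Cox and Huang (1989)). It is strictly
increasing. By the definition of $\tilde u$ and $\tilde F$, for every $y>0$,
\begin{equation}\label{weak}
V^P(W)\leq yW+E\left[\int_0^T\theta(s)\,\tilde u\Big(\frac{yM_s}{\theta(s)}\Big)ds
+\theta(T)\tilde F\Big(\frac{yM_T}{\theta(T)}\Big)\right]\; .
\end{equation}

\noindent {\bf Solution for a Naive Agent:} For the horizon $\tau$, the optimal
plan with Lagrange multiplier $y$ has price
\[
X(y,\tau)=E\left[\int_0^\tau M_s\,I\Big(\frac{yM_s}{\theta(s)}\Big)ds
+M_\tau I_F\Big(\frac{yM_\tau}{\theta(\tau)}\Big)\right]\; .
\]
The naive $t$-agent takes the first step of this plan. That is, he determines
$Y_t$ from $W_t=X(Y_t,T-t)$ and chooses
\begin{equation}\label{naive}
c_t=I(Y_t)\; ,\qquad \pi_t=-\kappa Y_tX_y(Y_t,T-t)\; .
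\end{equation}
We denote by $J^N$ the utility of the plan which actually results.

\bigskip

\noindent {\bf Solution for a Sophisticated Agent:} The modified HJB equation
of Mar\'{\i}n-Solano and Navas (2010) is
\begin{equation}\label{HJB}
r(T-t)V^S+K-V^S_t=\max_{c,\pi}\left\{u(c)+(\mu_0W-c+\kappa\pi)V^S_W
+\frac{\pi^2}{2}V^S_{WW}\right\}\; ,
\end{equation}
with $V^S(W,T)=F(W)$. Here
\begin{equation}\label{K}
K(W,t)=E_{W,t}\int_t^Tk(t,s)u(c_s)\,ds\; ,\quad
k(t,s)=\theta(s-t)[r(s-t)-r(T-t)]\; ,
\end{equation}
and $c_s$ is generated by the maximizers $c=I(V^S_W)$ and
$\pi=-\kappa V^S_W/V^S_{WW}$. A solution $V^S$, continuous on $D\times[0,T]$,
will be called a \emph{regular equilibrium} if:
\begin{enumerate}
\item For $t<T$, both $V^S$ and $V^S_W$ are of class $C^{2,1}$, $V^S_{WW}<0$,
and $V^S_W(\cdot,t)$ maps $D$ onto $(0,\infty)$.
\item From every $(W,t)$ the maximizers keep wealth in $D$, and the expected
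discounted utility that they give to the $t$-agent converges absolutely and
equals $V^S(W,t)$.
\end{enumerate}
Then $J^S=V^S(W_0,0)$. For the construction of equilibria when $F=u$ and
relative risk aversion lies between two positive constants, see Mbodji (2026).
We use no general existence or uniqueness theorem. Our bound holds for each
regular equilibrium, and the equilibria which show its sharpness are
constructed below.

\bigskip

Let $D=(0,\infty)$, and consider an investor with initial wealth $W_0$ whose
plan has utility $J$. His \emph{efficiency} is
\[
e=\sup\{x>0:\ V^P(xW_0)\leq J\}\; ,
\]
with $\sup\emptyset=0$. Thus $1-e$ is the share of wealth that he could give up
in exchange for commitment without being worse off. Following Dybvig (1988),
his \emph{distributional efficiency} $e_D$ is the infimum of the prices of all
plans which give each $c_s$ and $W_T$ the same marginal laws as his own,
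divided by $W_0$. This second measure makes no reference to preferences. Since
all such plans have utility $J$,
\begin{equation}\label{two}
e\leq e_D\leq1\; .
\end{equation}
Superscripts $N$ and $S$ refer to the naive and the sophisticated investor.

\section{An Inequality for the Modified HJB Equation}

The rate $r(T-t)$ in (\ref{HJB}) belongs to the reversed discount factor
$\omega$ below. We set
\[
\omega(t)=\frac{\theta(T)}{\theta(T-t)}\; ,\qquad
b(t)=\frac{\theta(t)}{\omega(t)}=\frac{\theta(t)\theta(T-t)}{\theta(T)}\; ,
\]
so that $\omega^\prime(t)=-r(T-t)\omega(t)$. The function $\ln b$ is convex,
symmetric about $T/2$, and zero at $0$ and $T$. Therefore (\ref{bias}) is
equivalent to
\begin{equation}\label{b}
\beta\leq b(t)\leq1\; ,\qquad 0\leq t\leq T\; .
\end{equation}
Moreover, $\partial_t[\omega(t)\theta(s-t)]=\omega(t)k(t,s)$, which gives
\begin{equation}\label{kernel}
\int_0^s\omega(t)k(t,s)\,dt=\omega(s)-\theta(s)\; .
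\end{equation}

The first result says that the sophisticated agent acts at least as impatiently
as a committed agent with discount factor $\omega$. The idea that his marginal
value is discounted at a weighted average of the rates $r$ appears in Mbodji
(2026). We prove the form that we need.

\begin{proposition}\label{P1}
In a regular equilibrium, let $Y_s=V^S_W(W_s,s)$. From any initial point, the
process $\omega(s)Y_s/M_s$ is non-decreasing for $s<T$.
\end{proposition}

\noindent {\bf Proof:} The equilibrium wealth equation is one-dimensional, with
locally Lipschitz coefficients. Hence solutions which start in order remain in
order. Consumption increases with wealth, and $k\geq0$ because $r$ is
non-increasing. It follows from (\ref{K}) that $K$ is non-decreasing in $W$. By
(\ref{HJB}) it is differentiable in $W$, and the envelope theorem gives
\[
V^S_{Wt}+(\mu_0W-c+\kappa\pi)V^S_{WW}+\frac{\pi^2}{2}V^S_{WWW}
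=(r(T-t)-\mu_0)V^S_W+K_W\; .
\]
By Ito's formula, $dY=[(r(T-s)-\mu_0)Y+K_W]\,ds-\kappa Y\,dz$. Therefore
$d\ln(\omega Y/M)=(K_W/Y)\,ds\geq0$. \hfill $\Box$

\bigskip

Let $\tilde V(y,t)=\max_W\{V^S(W,t)-yW\}$. The next theorem bounds $\tilde V$
from below by an expression in which the equilibrium does not appear.

\begin{theorem}\label{T1}
Let $V^S$ be a regular equilibrium, let $y>0$, and put $p_s=yM_s/\theta(s)$ and
$c^0_s=I(b(s)p_s)$. Then
\begin{equation}\label{main}
\tilde V(y,0)\geq E\left[\int_0^T\theta(s)\left(u(c^0_s)-p_sc^0_s\right)ds
+\theta(T)\tilde F(p_T)\right]\; .
\end{equation}
\end{theorem}

\noindent {\bf Proof:} Let $\hat W(y,t)$ be the maximizer in the definition of
$\tilde V$. Then $\tilde V_t=V^S_t$, $\tilde V_y=-\hat W$ and
$\tilde V_{yy}=-1/V^S_{WW}$, so (\ref{HJB}) becomes
\begin{equation}\label{dual}
\tilde V_t+\nu y^2\tilde V_{yy}+(r(T-t)-\mu_0)y\tilde V_y-r(T-t)\tilde V
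=K(\hat W,t)-\tilde u(y)\; .
\end{equation}
We evaluate this equation along the process $Y^0_t=yM_t/\omega(t)=b(t)p_t$,
which satisfies
\[
dY^0=Y^0[(r(T-t)-\mu_0)\,dt-\kappa\,dz]\; .
\]

Suppose that the equilibrium is started at time $t$ from the wealth
$\hat W(Y^0_t,t)$. By Proposition \ref{P1}, its marginal value at any time
$s\in[t,T)$ is at least $Y^0_s$. Its consumption is then at most $c^0_s$. Since
$k\geq0$ and $\ln M$ has independent increments,
\begin{equation}\label{K0}
K(\hat W(Y^0_t,t),t)\leq K^0_t:=
E\left[\int_t^Tk(t,s)u(c^0_s)\,ds\,\Big|\,{\cal F}_t\right]\; .
\end{equation}

Apply Ito's formula to $\omega(t)\tilde V(Y^0_t,t)$, and let $\tau_j<T$ be
stopping times which increase to $T$ and localize the stochastic integral. From
(\ref{dual}) and (\ref{K0}),
\[
\tilde V(y,0)\geq E\left[\omega(\tau_j)\tilde V(Y^0_{\tau_j},\tau_j)
+\int_0^{\tau_j}\omega(t)\left(\tilde u(Y^0_t)-K^0_t\right)dt\right]\; .
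\]
The functions $\tilde u$ and $u\circ I$ grow at most polynomially in $y$ and
$1/y$, so dominated convergence applies to the integral. For the first term,
we use $\tilde V(Y^0_t,t)\geq V^S(W,t)-WY^0_t$. The choice $W=1$ gives an
integrable lower bound, uniformly in $t$. Since $W$ is arbitrary and $V^S$ is
continuous up to $T$, we also have
$\liminf_j\tilde V(Y^0_{\tau_j},\tau_j)\geq\tilde F(Y^0_T)$. Fatou's lemma gives
\[
\tilde V(y,0)\geq E\left[\theta(T)\tilde F(p_T)
+\int_0^T\omega(t)\left(\tilde u(Y^0_t)-K^0_t\right)dt\right]\; .
\]
By Fubini's theorem and (\ref{kernel}),
\[
E\int_0^T\omega(t)K^0_t\,dt=E\int_0^T(\omega(s)-\theta(s))u(c^0_s)\,ds\; .
\]
Finally, $\omega(s)\tilde u(Y^0_s)=\omega(s)u(c^0_s)-\theta(s)p_sc^0_s$.
Substituting the last two identities we obtain (\ref{main}). \hfill $\Box$

\begin{remark}
If $b\equiv1$, the right hand side of (\ref{main}) is the expectation in
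(\ref{weak}). In general, it is the surplus of a committed agent who pays the
price $p_s$ for consumption, but chooses the quantity as if the price were
$b(s)p_s$. Thus the distortions introduced by successive selves do not
accumulate. The function $u(I(\beta p))-pI(\beta p)$ is also the consumption
term in the Bellman equation of Harris and Laibson (2013), which explains why
their model turns out to be extremal.
\end{remark}

\section{Losses of Time-Inconsistent Investors}

\subsection{The Sophisticated Investor}

Let $\psi=1-(1-\beta)/R$, and define
\[
\Lambda^S(\beta,R)=
\begin{cases}
\left(\psi^R/\beta\right)^{1/(1-R)} & \hbox{if } R>1-\beta,\ R\neq1\; ,\\[1mm]
\beta^{-1}e^{1-1/\beta} & \hbox{if } R=1\; ,\\[1mm]
0 & \hbox{if } R\leq1-\beta\; .
\end{cases}
\]
For $R>1-\beta$, a direct integration shows that $\Lambda=\Lambda^S(\beta,R)$
is the solution to
\begin{equation}\label{Lambda}
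\int_1^{1/(\beta\Lambda)}v^{-\eta}\,dv=\frac{1-\beta}{\beta}\; .
\end{equation}
In particular, it lies in $(0,1)$ and is continuous in $R$.

\begin{theorem}\label{T2}
Assume that $\theta$ satisfies (\ref{bias}) and that $u$ has relative risk
aversion at least $R>0$. Then, for every regular equilibrium and every $W_0>0$,
\[
e^S_D\geq e^S\geq\Lambda^S(\beta,R)\; .
\]
For each fixed horizon, market and $W_0$, the infimum of $e^S$ over this class
equals $\Lambda^S(\beta,R)$.
\end{theorem}

\noindent {\bf Proof:} For the bound we may assume that $R>1-\beta$. Let $p>0$
and $b\in[\beta,1]$. The function $u(c)-pc$ decreases for $c\geq I(p)$, and
$I(p)\leq I(bp)\leq I(\beta p)$. Hence
\[
u(I(bp))-pI(bp)\geq u(I(\beta p))-pI(\beta p)
=\tilde u(\beta p)-(1-\beta)pI(\beta p)\; .
\]
On the other hand, (\ref{RRA}) and (\ref{Lambda}) give
\[
\tilde u(\beta p)-\tilde u(p/\Lambda)=\int_{\beta p}^{p/\Lambda}I(q)\,dq
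\geq\beta pI(\beta p)\int_1^{1/(\beta\Lambda)}v^{-\eta}dv
=(1-\beta)pI(\beta p)\; .
\]
Therefore $u(I(bp))-pI(bp)\geq\tilde u(p/\Lambda)$. Also
$\tilde F(p)\geq\tilde F(p/\Lambda)$, since $\tilde F$ is decreasing. Take
$y=V^S_W(W_0,0)$. By Theorem \ref{T1}, and by (\ref{weak}) with the multiplier
$y/\Lambda$ and the wealth $\Lambda W_0$,
\[
J^S=yW_0+\tilde V(y,0)\geq yW_0+E\left[\int_0^T\theta(s)
\tilde u\Big(\frac{p_s}{\Lambda}\Big)ds
+\theta(T)\tilde F\Big(\frac{p_T}{\Lambda}\Big)\right]\geq V^P(\Lambda W_0)\; .
\]
Together with (\ref{two}), this proves the bound.

For sharpness, assume first that $R>1-\beta$ and $R\neq1$. Take
$\theta=\theta_n$, $u(c)=c^\gamma/\gamma$ and $F(W)=aW^\gamma/\gamma$, with
$\gamma=1-R$ and $a>0$. Let $\delta=\gamma(\mu_0+\nu\eta)$, so that
$\eta\delta=-g(\eta)$. In the variable $\tau=T-t$, consider the system
\begin{equation}\label{system}
\dot\alpha_1=\lambda^\gamma+(\delta-\gamma\lambda)\alpha_1\; ,\qquad
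\dot\alpha_2=\lambda^\gamma+(\delta-n-\gamma\lambda)\alpha_2\; ,
\end{equation}
where $\alpha_1(0)=\alpha_2(0)=a$, $\alpha=\beta\alpha_1+(1-\beta)\alpha_2$ and
$\lambda=\alpha^{-\eta}$. If it has a positive solution on $[0,T]$, then
$\alpha_1W^\gamma/\gamma$ and $\alpha_2W^\gamma/\gamma$ are the expected
utilities of the rule $c=\lambda W$, $\pi=\kappa\eta W$, discounted at the
rates $0$ and $n$. This rule attains the maximum in (\ref{HJB}) for
$V^S=\alpha W^\gamma/\gamma$, which is therefore a regular equilibrium.

Let $\bar\alpha$ solve the first equation in (\ref{system}) with $\alpha_2$
replaced by zero. Then
$(\bar\alpha^\eta)^\prime=\psi\beta^{-\eta}-g(\eta)\bar\alpha^\eta$, so
\[
\bar\alpha(\tau)^\eta=\psi\beta^{-\eta}\int_0^\tau e^{-g(\eta)s}ds
+a^\eta e^{-g(\eta)\tau}>0\; .
\]
As long as $\bar\alpha/2\leq\alpha_1\leq2\bar\alpha$ and $0\leq\alpha_2\leq2a$,
the function $\lambda$ stays in a compact subset of $(0,\infty)$ independent of
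$n$. There the second equation gives
\[
0<\alpha_2\leq ae^{-(n-C)\tau}+C/(n-C)\; ,
\]
and Gronwall's inequality gives $\alpha_1-\bar\alpha=O(1/n)$. For large $n$
these estimates keep the solution in the stated region. Hence it exists on
$[0,T]$, and $\alpha(T)\to\beta\bar\alpha(T)$. The pre-commitment value is
$A^RW^\gamma/\gamma$, where
\[
A=\int_0^T\theta_n(s)^\eta e^{-g(\eta)s}ds+a^\eta\theta_n(T)^\eta e^{-g(\eta)T}\; .
\]
Thus $(e^S)^\gamma=\alpha(T)/A^R$. Letting $n\to\infty$ and then $a\to0$, this
ratio tends to $\psi^R/\beta$, as required.

The class in the theorem contains the potential utilities with any risk
aversion $R^\prime\geq R$. If $R=1$, let $R^\prime\downarrow1$. If
$R\leq1-\beta$, let $R^\prime\downarrow1-\beta$, so that
$\Lambda^S(\beta,R^\prime)\to0$. \hfill $\Box$

\begin{remark}
No lower bound on the risk aversion of $F$ is needed. Also,
$\theta(\tau/2)^2/\theta(\tau)$ is non-increasing in $\tau$. Hence the same
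constant bounds the loss of every later $t$-agent, measured with his own
preferences.
\end{remark}

For exponential utility it is natural to measure the loss in money.

\begin{corollary}\label{CARA}
Let $D=\mathbb{R}$ or $D=(0,\infty)$, and assume that
$e^{\gamma_0c}u^\prime(c)$ is non-increasing for some $\gamma_0>0$. Put
\[
L=\frac{1}{\gamma_0}\int_0^Te^{-\mu_0s}\left[b(s)-1-\ln b(s)\right]ds\; .
\]
Then every regular equilibrium satisfies $J^S\geq V^P(W_0-L)$, provided that
$W_0-L\in D$. Under (\ref{bias}), $L\leq(\beta-1-\ln\beta)/(\gamma_0\mu_0)$.
\end{corollary}

\noindent {\bf Proof:} For $q\geq bp$ we have
$I(bp)-I(q)\leq\gamma_0^{-1}\ln(q/(bp))$. Hence
\[
u(I(bp))-pI(bp)=\tilde u(p)-\int_{bp}^p[I(bp)-I(q)]\,dq
\geq\tilde u(p)-\frac{p}{\gamma_0}(b-1-\ln b)\; .
\]
Insert this in (\ref{main}) with $y=V^S_W(W_0,0)$, use
$E[\theta(s)p_s]=ye^{-\mu_0s}$, and apply (\ref{weak}). The last claim follows
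from (\ref{b}). \hfill $\Box$

\subsection{The Naive Investor: Potential Utility Function}

With logarithmic utility and bequest the naive and sophisticated rules coincide
(Mar\'{\i}n-Solano and Navas (2010)), so the bound of Theorem \ref{T2} applies
to both. For $R\neq1$, let $\chi=1-R+R\beta^{1/R}$, and define
\[
\Lambda^N(\beta,R)=
\begin{cases}
(\beta/\chi)^{1/(1-R)} & \hbox{if } \chi>0\; ,\\
0 & \hbox{if } \chi\leq0\; .
\end{cases}
\]
Note that $\chi\leq0$ if, and only if, $R>1$ and $\beta\leq(1-1/R)^R$.

\begin{theorem}\label{T3}
Let $u(c)=c^\gamma/\gamma$ and $F(W)=aW^\gamma/\gamma$, where $R>0$,
$\gamma=1-R\neq0$ and $a>0$. If $\theta$ satisfies (\ref{bias}), then
$e^N\geq\Lambda^N(\beta,R)$. For each fixed horizon and market, the infimum of
$e^N$ over such $\theta$ and $a$ equals $\Lambda^N(\beta,R)$.
\end{theorem}

\noindent {\bf Proof:} Let $\Theta(s)=\theta(s)^\eta e^{-g(\eta)s}$, which is
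log-convex, and let
\[
A(\tau)=\int_0^\tau\Theta(s)\,ds+a^\eta\Theta(\tau)\; .
\]
By (\ref{g}), $X(y,\tau)=A(\tau)y^{-\eta}$. Hence the naive rule is
$c=W/A(T-t)$, $\pi=\kappa\eta W$. Put $S(t)=\exp(-\int_0^tds/A(T-s))$.

We introduce two probability measures on $[0,T]$, which describe planned and
actual spending. The measure $P$ has density $\Theta(s)/A(T)$ and an atom
$a^\eta\Theta(T)/A(T)$ at $T$. The measure $Q$ has density $S(s)/A(T-s)$ and an
atom $S(T)$ at $T$. Then
\[
\xi(s):=\frac{dP}{dQ}(s)=\frac{\Theta(s)A(T-s)}{A(T)S(s)}\; ,\qquad 0\leq s\leq T\; .
\]
We have $E[W_s^\gamma]=W_0^\gamma S(s)^\gamma e^{\delta s}$, with $\delta$ as
in the previous proof, and $\theta(s)e^{\delta s}=\Theta(s)^R$. It follows that
$J^N=A(T)^RE_Q[\xi^R]\,W_0^\gamma/\gamma$. Since
$V^P(W)=A(T)^RW^\gamma/\gamma$,
\begin{equation}\label{eN}
(e^N)^\gamma=E_Q[\xi^R]\; .
\end{equation}

Let $\beta_*=\beta^\eta$ and
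\[
\Pi(t)=\frac{\xi(t)}{b(t)^\eta}=\frac{\Theta(T)A(T-t)}{\Theta(T-t)A(T)S(t)}\; .
\]
Then $\Pi(0)=1$ and, by (\ref{b}), $\beta_*\Pi\leq\xi\leq\Pi$. The function
$\Pi$ is non-decreasing because, with $\tau=T-t$,
\[
A(\tau)\frac{\Pi^\prime(t)}{\Pi(t)}=\int_0^\tau\Theta(s)
\left[\frac{\Theta^\prime(\tau)}{\Theta(\tau)}
-\frac{\Theta^\prime(s)}{\Theta(s)}\right]ds\geq0\; .
\]
Log-convexity also gives $\Theta(s)\leq\Theta(s-t)\Theta(T)/\Theta(T-t)$ for
$t\leq s\leq T$. Therefore $P((t,T])\leq\Pi(t)Q((t,T])$.

For $v\geq1$, the set $\{\Pi>v\}$ is either empty or an interval $(t,T]$ with
$\Pi(t)=v$. Hence $E_Q[\xi-v;\,\Pi>v]\leq0$. This set is contained in
$\{\xi>\beta_*v\}$, and outside it $\xi\leq v$. Consequently,
\begin{equation}\label{tail}
E_Q[\,\xi-v;\ \xi>\beta_*v\,]\leq0\qquad\hbox{for all } v\geq1\; .
\end{equation}
(This is a multiplicative form of the property ``new better than used in
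expectation'' of reliability theory; see Barlow and Proschan (1975).) Multiply
(\ref{tail}) by $v^{R-2}$ and integrate over $v\geq1$. Since $\xi\geq\beta_*$
and $E_Q[\xi]=1$, the number $m=E_Q[\xi^R]/\beta$ satisfies
\[
0\geq\frac{\beta_*m-1}{R-1}-\frac{m-1}{R}=\frac{\chi m-1}{R(R-1)}\; .
\]
If $\chi>0$, this and (\ref{eN}) give $e^N\geq(\beta/\chi)^{1/(1-R)}$, both for
$R<1$ and for $R>1$.

For sharpness, take $\theta=\theta_n$. Let $A_0$ and $S_0$ be the functions $A$
and $S$ for $\theta\equiv1$. As $n\to\infty$, $A(\tau)\to\beta_*A_0(\tau)$ for
$\tau>0$, and so $S\to S_0^{1/\beta_*}$. The density and the atom of $P$ tend
to $-S_0^\prime$ and $S_0(T)$. Moreover, $\xi\to\beta_*S_0^{1-1/\beta_*}$ on
$(0,T)$ and $\xi(T)\to S_0(T)^{1-1/\beta_*}$, with uniform positive upper and
lower bounds. Therefore
\[
E_Q[\xi^R]=E_P[\xi^{R-1}]\longrightarrow
\beta_*^{R-1}\int_{S_0(T)}^1v^{\chi/\beta_*-1}dv+S_0(T)^{\chi/\beta_*}\; .
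\]
As $a\to0$ we have $S_0(T)\to0$. The last expression then tends to $\beta/\chi$
if $\chi>0$, and to infinity otherwise. In the second case $\gamma<0$, and
$e^N\to0$. \hfill $\Box$

\subsection{The Naive Investor: General Utility Function}

Unlike Theorem \ref{T2}, Theorem \ref{T3} does not extend to variable risk
aversion. The example is a version of the problem of saving for bliss in Ramsey
(1928). The investor always intends to save up to a comfortable level of
wealth, and always postpones the last effort.

\begin{theorem}\label{T4}
Let $\beta\in(0,1)$, $R>0$ and $\mu_0>0$. There exist a discount factor
$\theta_n$, functions $u$ and $F$ with relative risk aversion at least $R$, and
$W_0>0$, such that
\[
\lim_{T\to\infty}\ \limsup_{\kappa\to0}\ e^N=0\; .
\]
\end{theorem}

\noindent {\bf Proof:} Choose $\theta=\theta_n$ with $(1-\beta)n>\mu_0$, so
that $\theta(s)e^{\mu_0s}<1$ for small $s>0$. For $0<\iota<\min\{\eta,1/2\}$
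and $a>0$, define $u$ and $F$ by
\[
I(y)=\min\{y^{-\eta},y^{-\iota}\}\; ,\qquad u(1)=0\; ,\qquad F(W)=a\,u(W/a)\; .
\]
The relative risk aversion of $u$ is $R$ for $c<1$ and $1/\iota>R$ for $c>1$.
We have $I_F=aI$, $u(c)\leq c-1$ and $F(W)\leq W$. Since
$-yI^\prime\leq\eta I$, the naive portfolio satisfies
$0\leq\pi\leq\kappa\eta W$.

By dominated convergence, as $\iota\to0$,
\[
X_\iota:=\int_0^\infty e^{-\mu_0s}I\Big(\frac{e^{-\mu_0s}}{\theta(s)}\Big)ds
\longrightarrow\int_0^\infty e^{-\mu_0s}\min\{1,(\theta(s)e^{\mu_0s})^\eta\}\,ds
<\frac{1}{\mu_0}\; .
\]
Fix $\iota$, $a$, $W_0$ and $\bar W$ such that $X_\iota+a<W_0<\bar W<1/\mu_0$.
For $\kappa=0$ the bequest term in $X(1,\tau)$ is at most $a$. Hence, for fixed
$T$ and small $\kappa$, we have $X(1,\tau)\leq W_0$ for all $\tau\leq T$. By
(\ref{naive}), $c_t\geq1$ whenever $W_t\geq W_0$. In particular,
$\mu_0W_t-c_t<0$ whenever $W_0\leq W_t<1/\mu_0$.

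Write (\ref{budget}) as $dW=(\mu_0W-c)\,dt+dN$, with $N_0=0$. On the event
$\sup_t|N_t|<(\bar W-W_0)/2$, wealth cannot cross the interval $[W_0,\bar W]$
upwards. Since $c\geq0$ and $0\leq\pi\leq\kappa\eta W$, the expectation
$E\sup_tW_t^2$ stays bounded as $\kappa\to0$, and $E\sup_tN_t^2\to0$. Therefore
\[
\limsup_{\kappa\to0}E\sup_{t\leq T}W_t\leq\bar W\; .
\]
Integrating $\theta\,dW$ by parts, we get
\[
E\left[\int_0^T\theta c\,ds+\theta(T)W_T\right]
=W_0+E\int_0^T\left[(\mu_0\theta+\theta^\prime)W+\theta\kappa\pi\right]ds\; .
\]
As $\theta^\prime\leq0$ and $\theta\geq\beta$, it follows that
\begin{equation}\label{JN}
\limsup_{\kappa\to0}J^N\leq W_0-(1-\mu_0\bar W)\beta T\; .
\end{equation}

Now let $0<\varepsilon<1$. A committed agent with wealth $\varepsilon W_0$ can
hold only the risk-free asset, consume $\mu_0\varepsilon W_0/2$ until his
wealth reaches $1/\mu_0$, and consume $1$ from then on. The first phase has a
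finite length independent of $T$ and $\kappa$. Hence
$V^P(\varepsilon W_0)\geq-C_\varepsilon$ for all $\kappa$ and all large $T$. By
(\ref{JN}), $e^N\leq\varepsilon$ if $T$ is large and then $\kappa$ is small.
\hfill $\Box$

\subsection{A Loss Which Does Not Depend on Preferences}

One may object that $e$ takes the side of the $0$-agent against his successors.
The measure $e_D$ does not. In the setting of Theorem \ref{T3} we have $e_D=1$,
because $c_t$ and $W_T$ are decreasing functions of $M_t$ and $M_T$, and so are
the cheapest random variables with their laws (Dybvig (1988)). We show next
that, when $\chi<0$, a different exponent in the bequest function can bring
$e_D^N$ arbitrarily close to zero.

\begin{theorem}\label{T5}
Let $R>1$, $\beta<(1-1/R)^R$, $\mu_0>0$, $u(c)=c^{1-R}/(1-R)$ and $W_0=1$.
There exist a discount factor $\theta_n$, a Sharpe ratio $\kappa>0$ and
$R_F\in(1,R)$ with the following property. For every $\varepsilon\in(0,1)$ and
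every sufficiently large $T$, we have $e^N_D\leq\varepsilon$ when $F$ is a
suitable positive multiple of $W^{1-R_F}/(1-R_F)$.
\end{theorem}

\noindent {\bf Proof:} \emph{Choice of the parameters.} Since
$\beta^\eta<1-\eta$, we can fix $n$ so large that $\theta=\theta_n$ satisfies
\[
\bar A:=\int_0^\infty\theta(s)^\eta e^{-(1-\eta)\mu_0s}ds<\frac{1}{\mu_0}\; .
\]
Fix $h\in(0,1)$ with $(1-h)/\bar A\geq\mu_0+3h$, and $\kappa>0$ with
$\nu\leq h$. Since $g(1)=0$, we can fix $\zeta=1/R_F\in(\eta,1)$ with
$g(\zeta)\leq h(\zeta/\eta-1)$. Let $I_F(y)=ay^{-\zeta}$. Then
$X(y,\tau)=A_1(\tau)y^{-\eta}+A_2(\tau)y^{-\zeta}$, where
\[
A_1(\tau)=\int_0^\tau\theta(s)^\eta e^{-g(\eta)s}ds\leq\bar A\; ,\qquad
A_2(\tau)=a\,\theta(\tau)^\zeta e^{-g(\zeta)\tau}\; .
\]
Let $\phi_t=A_2(T-t)Y_t^{-\zeta}/W_t$ be the share of wealth which the
$t$-agent reserves for the bequest. For each $T>2$, choose $a$ so that
$1-\phi_0=\varepsilon_0:=\beta^\eta\varepsilon/2$. The constants below do not
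depend on $T$.

\emph{Comparison with the initial plan.} By (\ref{naive}), we can write
$dY=Y[(\rho_t-\mu_0)dt-\kappa\,dz]$ for some process $\rho$. Equating the drift
of $X(Y_t,T-t)$ with that in (\ref{budget}) gives, at $\tau=T-t$,
\[
\left[1-A_1^\prime-(\eta\rho_t+g(\eta))A_1\right]Y_t^{-\eta}
+\zeta(r(\tau)-\rho_t)A_2Y_t^{-\zeta}=0\; .
\]
Since $r$ is non-increasing,
\[
1-A_1^\prime(\tau)=\int_0^\tau(\eta r(s)+g(\eta))\theta(s)^\eta e^{-g(\eta)s}ds
\geq(\eta r(\tau)+g(\eta))A_1(\tau)\; .
\]
Hence $\rho_t\geq r(T-t)$, and $Y_t\geq Y_0M_t/\omega(t)$. By (\ref{b}), the
price of the realized consumption is at most
$\beta^{-\eta}\varepsilon_0=\varepsilon/2$. Moreover, the realized bequest is
at most the planned one:
\begin{equation}\label{planned}
W_T\leq W^*:=a\,(Y_0M_T/\theta(T))^{-\zeta}\; ,\qquad E[M_TW^*]=\phi_0\leq1\; .
\end{equation}

\emph{Early bad luck has a permanent effect.} We claim that there is
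$q\in(0,1)$, independent of $T$, such that
\begin{equation}\label{trap}
\hbox{Prob}\,(W_T\leq1)\geq q\; .
\end{equation}
We have $c_t=Y_t^{-\eta}=(1-\phi_t)W_t/A_1(T-t)$ and
\[
\phi_tW_t=\phi_0\,\frac{A_2(T-t)}{A_2(T)}\Big(\frac{c_t}{c_0}\Big)^{\zeta/\eta}\; .
\]
Now $A_2(T-t)/A_2(T)\leq e^{g(\zeta)t}/\beta$ and
$c_0\geq\varepsilon_0/\bar A$, while $c_t\leq W_t/A_1(1)$ for $t\leq T-1$. By
the choice of $\zeta$,
\begin{equation}\label{share}
\phi_t\leq C\left(e^{ht}W_t\right)^{\zeta/\eta-1}\; ,\qquad t\leq T-1\; .
\end{equation}
Let $\sigma_t=\pi_t/W_t\in[\kappa\eta,\kappa]$ and $N_t=\int_0^t\sigma\,dz$.
Then $N$ is the martingale part of $\ln W$. Since
$\kappa\sigma-\sigma^2/2\leq\nu\leq h$, the drift of $\ln W$ is always at most
$\mu_0+h$, and it is at most $-2h$ when $\phi_t\leq h$.

Given $L>0$, consider the event that $N$ first reaches $-L$ at a time
$t_1\leq1$, and that
\[
N_t-N_{t_1}\leq\frac{\kappa^2\ln2}{2h}+h(t-t_1)\qquad\hbox{for all }t\in[t_1,T]\; .
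\]
The process $N$ is a time-changed Brownian motion, and its quadratic variation
at time $1$ is at least $\kappa^2\eta^2$. Hence the first requirement has
probability bounded below independently of $T$. Given it, the second has
probability at least $1/2$, by the exponential martingale inequality.

On this event, $\ln W_t\leq C_1-L-ht$ at $t=t_1$, and afterwards as long as
$\phi\leq h$. Here $C_1$ does not depend on $L$. If $L$ is large, this bound
and (\ref{share}) give $\phi_t<h$. By continuity, both inequalities persist up
to time $T-1$. Allowing for the drift in the last unit of time, we get
\[
\ln W_T\leq C_1+\mu_0+3h-L-hT\; .
\]
This is negative for $L$ large, which proves (\ref{trap}).

\emph{A cheaper bequest with the same law.} Let $\Phi$ be the standard normal
distribution function and $U=\Phi(z_T/\sqrt T)$. Let $W^\circ$ be the quantile
function of $W_T$ evaluated at $U$. Then $W^\circ$ has the law of $W_T$. By
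(\ref{trap}), $W^\circ\leq1$ on $\{U\leq q\}$. Since $W^*$ is an increasing
function of $U$, (\ref{planned}) gives $W^\circ\leq W^*$. Finally, $M_TW^*$ is
proportional to $e^{-(1-\zeta)\kappa z_T}$. Therefore
\[
E[M_TW^\circ]\leq e^{-\mu_0T}+E[M_TW^*;\,U>q]
\leq e^{-\mu_0T}+\Phi\left(-\Phi^{-1}(q)-(1-\zeta)\kappa\sqrt T\right)\; .
\]
This is less than $\varepsilon/2$ for large $T$. The plan with the same
consumption process and the bequest $W^\circ$ then has price at most
$\varepsilon$. \hfill $\Box$

\subsection{Comparison between the two investors}

Table 1 gives the worst case losses in Theorems \ref{T2}, \ref{T3} and \ref{T4}
for $\beta=2/3$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{l|cccc}
\hline
 & $R=1/3$ & $R=1/2$ & $R=2$ & $R=4$ \\ \hline
Sophisticated, risk aversion $\geq R$ & $100\%$ & $25.0\%$ & $4.0\%$ & $1.9\%$ \\
Naive, potential $u$ and $F=au$ & $18.7\%$ & $14.8\%$ & $5.1\%$ & $2.7\%$ \\
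Naive, risk aversion $\geq R$ & $100\%$ & $100\%$ & $100\%$ & $100\%$ \\ \hline
\end{tabular}
\end{center}
\caption{Supremum of the loss $1-e$ for $\beta=2/3$.}
\end{table}

For a small bias, both $1-\Lambda^S$ and $1-\Lambda^N$ equal
$(1-\beta)^2/(2R)+O((1-\beta)^3)$. The potential case alone would thus suggest
that sophistication matters little, and the first two columns show that naivety
can even have the better worst case. The difference appears when risk aversion
varies. The guarantee for the sophisticated investor is unchanged if his risk
aversion is raised at some levels of consumption. The guarantee for the naive
investor can then disappear entirely.

\section{Concluding remarks}

We have determined the worst case cost of lacking commitment in Merton's model
with a non-increasing discount rate. In regular equilibria it is governed by
two numbers, the ratio $\theta(T/2)^2/\theta(T)$ and a lower bound on relative
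risk aversion. The reason is that the non-local term in the modified HJB
equation can be bounded along the plan of an agent who discounts at the
reversed rate. For the naive investor the same two numbers suffice when utility
and bequest are potential with a common exponent, but not in general.

Two questions remain open. Theorem \ref{T2} bounds the distributional loss
$1-e^S_D$, but we have proved that the constant is sharp only for $1-e^S$.
Also, the proof of Theorem \ref{T1} uses a single state price density, and we do
not know whether the bound survives uninsurable income or borrowing
constraints.

\end{document}
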